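# Adaptive Control of Markov Jump Systems under Adversarial Disturbances: Regret Bounds and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for Markov jump linear systems (MJSs) rest on two statistical assumptions: independent noise and Markovian switching. We show that the first can be removed and that, for efficient controllers, the second cannot. We allow an arbitrary bounded disturbance sequence and assume stability only in the mean-square sense. The benchmark contains all linear controllers with a given stability margin, including those that use the entire mode history. For an unknown MJS satisfying a generic controllability condition, a polynomial-time algorithm has regret $O(\sqrt T\log T)$. For a known MJS with adversarial strongly convex quadratic costs, a polynomial-time algorithm has regret $O(\log^3T)$, independently of the number of modes and the mixing time. In contrast, suppose that the switching is arbitrary or that the disturbance can react to the modes. Regret $\tilde O(\sqrt T)$ against stabilizing mode-dependent gains is still attainable. However, if learning parity with noise is hard, no polynomial-time controller attains $T^{1-c}$ with polynomial constants for any $c>0$, even with three states and one input.

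## 1 Introduction

An MJS switches among finitely many linear dynamics according to a Markov chain. Sattar et al. [1] showed that an unknown MJS driven by Gaussian noise can be controlled with $\tilde O(\sqrt T)$ regret under mean-square stability. They closed by asking about non-stochastic noise and non-Markovian switching. This paper addresses both questions.

For linear time-invariant (LTI) systems, non-stochastic noise is handled by writing the input as a linear function of the last $H=O(\log T)$ disturbances [5]. This convex class approximates every stabilizing gain. For an MJS, the response to a past disturbance depends on every mode visited since then. The corresponding convex class has about $s^H=T^{\Theta(\log s)}$ parameters, where $s$ is the number of modes. Moreover, mean-square stability allows the responses along rare mode sequences to be exponentially large.

**Contributions:**

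- **Unknown dynamics.** We identify an MJS from one trajectory with arbitrary disturbances (Theorem 1). We show that a model error $\epsilon$ costs only $\epsilon^2T$, which gives $O(\sqrt T\log T)$ regret (Theorem 2). The exponent $1/2$ is unavoidable already for one mode and Gaussian noise [10].
- **Known dynamics and changing costs.** We learn directly in the infinite-dimensional space of mode-history-dependent responses. Each update reduces to coupled Riccati equations of polynomial size. The regret is $O(\log^3T)$ for strongly convex quadratic costs and $O(\sqrt T\log T)$ for convex ones (Theorem 3).
- **Computational limits.** Under the hardness of learning parity with noise, efficiency is lost if the switching is not Markovian or if the disturbance sees the modes (Theorem 4). The obstruction is purely computational (Proposition 2).

## 2 Related Work

• **Learning and control of MJSs:** The classical theory is in [2]. Perturbation and regret bounds for certainty equivalence with stochastic noise are in [1, 3, 4]. We know of no earlier efficient $\tilde O(\sqrt T)$ guarantee against mode-dependent feedback under adversarial disturbances, even for a known model.

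• **Non-stochastic control:** For LTI systems, see [5–9]. We use several ideas from this literature:

- probing with random signs [6];
- comparison with the clairvoyant controller, followed by delayed regression [7];
- absorbing model errors in a negative regret term [8];
- bounding movement costs by an elliptical potential [9].

Our constraints on responses are a random version of those of system level synthesis [15]. The Markov-coupled version discussed in [16] is only a necessary condition for achievability. Changing quadratic costs with stochastic noise are treated in [11], and tracking of counterfactual trajectories in [14]. The new ingredients here are an averaging argument that eliminates the mode history from the benchmark, and an exact Riccati solution of the response-space problem.

• **Time-varying systems and hardness:** The efficient algorithms of [12, 13] compete with disturbance-based policies, which do not contain state feedback when the dynamics vary. Minasyan et al. [13] prove that computing the best state-feedback gain is NP-hard. That leaves room for an efficient controller of another form with equally low cost, which Theorem 4 excludes. Parities have been used to prove hardness for probabilistic automata [18] and adversarial Markov decision processes [17].

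| Reference | Switching | Disturbance | Model | Regret in polynomial time |
|---|---|---|---|---|
| [7, 9] | none | adversarial | known | $\mathrm{polylog}\,T$ |
| [9] | none | adversarial | unknown | $\tilde O(\sqrt T)$ |
| [1] | Markov | Gaussian | unknown | $\tilde O(\sqrt T)$ |
| Theorem 2 | Markov | adversarial | unknown | $\tilde O(\sqrt T)$ |
| Theorem 3 | Markov | adversarial | known | $\mathrm{polylog}\,T$ |
| Theorem 4(a) | i.i.d. | reacts to the modes | known | no $T^{1-c}$ (conditional) |
| Theorem 4(b) | arbitrary | Gaussian | known | no $T^{1-c}$ (conditional) |

## 3 Preliminaries and Problem Setup

**Notations:** We write $|v|$ for the Euclidean norm, $|v|_S^2=v^\top Sv$, and $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The symbol $C_0$ denotes a quantity bounded by a fixed polynomial in $n,p,\kappa$. The symbol $C$ may also depend polynomially on $s,1/\pi_{\min},t_{\rm MC},\ell,1/\mu$. These parameters are defined below, and both symbols may change from line to line. We write $\rho$ for a number of the form $1-1/C_0$. The horizon is $T\ge3$. The memory $H=\lceil C_0\log T\rceil$ is large enough that the geometric tails $C_0\sum_{a\ge H}\rho^a$ below are at most $T^{-2}$.

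### 3.1 Markov Jump Linear Systems

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, $h_t=(x_t,u_t)$ and $G_i=[A_i\ B_i]$. The system is
$$x_{t+1}=G_{\omega(t)}h_t+w_t,\qquad x_0=0 .$$
The controller observes $x_t$ and the mode $\omega(t)\in[s]$ before choosing $u_t$. We set $h_t=0$ for $t<0$, and $w_t=0$ outside $0\le t<T$.

Matrices $L_{1:s}$ are called *$\kappa$-stable* if, for all $i$ and $a\ge0$,
$$\mathbb E\big[\|L_{\omega(a-1)}\cdots L_{\omega(0)}\|_F^2\mid\omega(0)=i\big]\le\kappa(1-1/\kappa)^a .$$
Mean-square stability is equivalent to $\kappa$-stability for some $\kappa$ [2].

### 3.2 Adaptive Quadratic Control

The cost of a controller is $J=\mathbb E\sum_{t<T}h_t^\top Q_t(\omega(t))h_t$, where $0\preceq Q_t(i)\preceq\kappa I$.

We index the modes by all integers. If $Z$ is a function of $(\omega(0),\omega(-1),\dots)$, then $Z[t]$ is the same function of $(\omega(t),\omega(t-1),\dots)$.

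**Definition 1.** The class $\Pi_\kappa$ consists of the controllers with trajectories $h_t=\sum_{a\ge1}\Psi_a[t]w_{t-a}$. Here each $\Psi_a=\binom{X_a}{U_a}$ is a function of $(\omega(0),\omega(-1),\dots)$ satisfying
$$X_1=I,\qquad X_{a+1}[t+1]=G_{\omega(t)}\Psi_a[t],\tag{1}$$
and $\mathbb E\|\Psi_a\|_F^2\le\kappa(1-1/\kappa)^a$.

Every mean-square stabilizing feedback $u_t=K_{\omega(t)}x_t$ lies in $\Pi_\kappa$ for large $\kappa$. So does every mean-square stabilizing mode-dependent linear dynamic controller, of any order. We define
$$\mathrm{Regret}(T)=J-\inf_{\pi\in\Pi_\kappa}J(\pi).$$
Thus the benchmark is selected with knowledge of all disturbances and costs, but not of the realized modes.

**Assumption 1.**

(a) The modes form a stationary ergodic Markov chain with transition matrix $\mathbf T$, mixing time $t_{\rm MC}$ and least stationary probability $\pi_{\min}$.

(b) The costs and disturbances are arbitrary but fixed in advance, and $|w_t|\le1$.

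(c) A gain $K^0_{1:s}\in\Pi_\kappa$ is given, the matrices $L_i^0=A_i+B_iK_i^0$ are $\kappa$-stable, and $\|G_i\|,\|K_i^0\|\le\kappa$.

Bounded random disturbances that are independent of the modes are covered by conditioning on them.

## 4 System Identification for MJS

Least squares is biased because $w_t$ may be correlated with $x_t$. We use past probing inputs as instruments.

**Algorithm 1 (identification).**

1. For $t<N$ apply $u_t=K^0_{\omega(t)}x_t+z_t$, with $z_t$ independent and uniform on $\{\pm1\}^p$.
2. With $\zeta_t=(z_t,\dots,z_{t-\ell})$, form
$$\Sigma_i=\frac1{N-\ell}\sum_{t=\ell}^{N-1}\mathbf 1_{\{\omega(t)=i\}}h_t\zeta_t^\top .$$
Form $\Sigma_i^+$ in the same way, with $x_{t+1}$ in place of $h_t$.
3. Output $\hat G_i=\Sigma_i^+\Sigma_i^\dagger$ and the empirical transition matrix $\hat{\mathbf T}$.

The disturbance need not excite the system, so the input must. Let $\Psi^0$ be the response of $K^0$. Put $\Gamma_0=\binom0I$ and $\Gamma_a=\Psi_a^0B_{\omega(-a)}$ for $a\ge1$.

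**Assumption 2.** For every $i$, the matrix $\bar\Gamma_i=\mathbb E\big[\mathbf 1_{\{\omega(0)=i\}}[\Gamma_0\cdots\Gamma_\ell]\big]$ satisfies $\bar\Gamma_i\bar\Gamma_i^\top\succeq\mu^2I$.

For $s=1$ this is $\ell$-step controllability, as assumed in [6]. For fixed $\mathbf T$ and $K^0$, and $\ell=n$, the rank condition holds outside a proper algebraic set of $G_{1:s}$. Indeed, it holds when all pairs $(L_i^0,B_i)$ equal one controllable pair.

Call an estimate *$\epsilon$-accurate* if $\|\hat G_i-G_i\|\le\epsilon$ and $\sum_j|\hat{\mathbf T}_{ij}-\mathbf T_{ij}|\le\epsilon$ for all $i$.

**Theorem 1 (Identification).** Under Assumptions 1 and 2, the output of Algorithm 1 is $C\sqrt{\log N/N}$-accurate with probability at least $1-C/N$.

The proof is in Appendix B.

## 5 Adaptive Control for MJS-LQR

First let the costs be fixed and known, as in [1], with $Q_t(i)=Q_i\succeq I$. Write $\bar P_i=\sum_j\mathbf T_{ij}P_j$. The coupled Riccati equations define $P_i\succ0$, $K_i$ and $S_i$ through the identity
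$$h^\top(Q_i+G_i^\top\bar P_iG_i)h=x^\top P_ix+|u-K_ix|_{S_i}^2\quad\text{for all }h=(x,u).\tag{2}$$
With $L_i=A_i+B_iK_i$, set
$$E_0(i)=\bar P_i,\qquad E_{a+1}(i)=\sum_j\mathbf T_{ij}L_j^\top E_a(j),\qquad D_a(i)=-S_i^{-1}B_i^\top E_a(i).\tag{3}$$
A controller that knew the future disturbances would add
$$q_t(i)=\sum_{a\ge0}D_a(i)w_{t+a}$$
to $K_ix_t$ in mode $i$. Algorithm 2 learns to predict this correction.

**Algorithm 2 (adaptive control).** Run Algorithm 1. Compute $\hat K_i,\hat S_i,\hat D_a(i)$ from (2)–(3) for the estimated model, and put $Y=1+\max_i\sum_{a<H}\|\hat S_i^{1/2}\hat D_a(i)\|$. For $t\ge N$:

1. Form $\phi_t=\big(x_t,(\mathbf e_{\omega(t-a)}\otimes h_{t-a})_{a=1}^H\big)$, where $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^s$.
2. Let $I_t=\{k:N\le k<t,\ \omega(k)=\omega(t),\ k\equiv t \bmod H\}$. For $k\in I_t$ the label $y_k=\sum_{a<H}\hat D_a(\omega(k))\hat w_{k+a}$ is available.
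3. Compute
$$\tilde v_t=\Big(\sum_{k\in I_t}(2y_k-v_k)\phi_k^\top\Big)\Big(I+\phi_t\phi_t^\top+\sum_{k\in I_t}\phi_k\phi_k^\top\Big)^{-1}\phi_t .$$
4. Put $v_t=\tilde v_t/\max\{1,|\tilde v_t|_{\hat S_{\omega(t)}}/Y\}$ and apply $u_t=\hat K_{\omega(t)}x_t+v_t$.
5. Let $\hat w_t$ be the projection of $x_{t+1}-\hat G_{\omega(t)}h_t$ onto the unit ball.

### 5.1 Regret Analysis

**Theorem 2 (Unknown dynamics).** Let Assumptions 1 and 2 hold and let $C\le N\le T$. There is an event $\mathcal E$, determined by the first $N$ steps, with $\mathbb P(\mathcal E)\ge1-C/N$, such that Algorithm 2 satisfies
$$\mathbb E\Big[\sum_{t<T}h_t^\top Q_{\omega(t)}h_t\,\Big|\,\mathcal E\Big]-\inf_{\pi\in\Pi_\kappa}J(\pi)\le C\Big(N+\frac{T\log T}N+\log^3T\Big).$$
In particular, $N=\lceil\sqrt T+C/\delta\rceil$ gives the bound $C(\sqrt T\log T+1/\delta)$ with failure probability at most $\delta$.

The algorithm uses polynomially many arithmetic operations. The theorem follows from Theorem 1 and the next statement, which does not use Assumption 2.

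**Proposition 1 (Quadratic sensitivity).** Let Assumption 1 hold. Suppose Algorithm 2 is given, at time $N$, an estimate that depends only on the past and is surely $\epsilon$-accurate, with $\epsilon\le1/C_0$. Then $\mathrm{Regret}(T)\le C(N+\epsilon^2T+\log^3T)$.

**Proof sketch.** Up to a common term, the cost of a controller is the squared distance from $u_t-K_{\omega(t)}x_t$ to $q_t(\omega(t))$. This target depends on the current mode only. By Jensen's inequality, a benchmark therefore improves when its correction is averaged over all earlier modes. The averaged correction is linear in $\phi_t$, even though the model is unknown. Regressing on $2y_k-v_k$ instead of $y_k$ produces a negative term that absorbs first-order model errors. See Appendix C. ∎

### 5.2 Known Dynamics and Changing Costs

Now let the model be known, and let $Q_t(1),\dots,Q_t(s)$ be revealed after $u_t$ is chosen. The averaging argument is no longer available, so we keep the full dependence on the mode history.

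Let $\mathcal A$ be the affine space of square-integrable $\Theta=[\Theta_1\cdots\Theta_H]$ whose blocks satisfy (1) for $a<H$. Put $\xi_t=(w_{t-1},\dots,w_{t-H})$ and
$$\|\Theta\|_*^2=\sum_{a<H}\mathbb E\|\Theta_a\|_F^2+T^2\,\mathbb E\|\Theta_H\|_F^2,\qquad f_t(\Theta)=\mathbb E|\Theta\xi_t|^2_{Q_t(\omega(0))}.$$

**Algorithm 3 (learning responses).** At time $t$:

1. Let $\Theta^t$ minimize $\Phi_t(\Theta)=\lambda\|\Theta\|_*^2+\sum_{k<t}f_k(\Theta)$ over $\{\Theta\in\mathcal A:\|\Theta\|_*^2\le\kappa^2+2\}$.
2. Form the reference $\bar h_t=(\bar x_t,\bar u_t)=\Theta^t[t]\,\xi_t$.
3. Apply $u_t=\bar u_t+K^0_{\omega(t)}(x_t-\bar x_t)$.

**Theorem 3 (Known dynamics).** Let Assumption 1 hold.

(a) With $\lambda=H\sqrt T$, Algorithm 3 has $\mathrm{Regret}(T)\le C_0\sqrt T\log T$.

(b) If $Q_t(i)\succeq\alpha I$ with $0<\alpha\le1$, then with $\lambda=H$ it has $\mathrm{Regret}(T)\le C_0\alpha^{-1}\log^3T$.

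Both bounds hold for a randomized implementation with $\mathrm{poly}(n,p,s,\kappa,T)$ arithmetic operations.

The constant $C_0$ involves neither $s$, $\pi_{\min}$ nor $t_{\rm MC}$.

**Proof sketch.** The curvature of $f_t$ is governed by the finite matrix $\xi_t\xi_t^\top$, so the dimension of $\mathcal A$ does not enter the regret. The constraints (1) are themselves an MJS, with state $(X_1,\dots,X_H)$ and input $(U_1,\dots,U_H)$. For a fixed Lagrange multiplier, step 1 is an average-cost LQR problem for that system. See Appendix D. ∎

## 6 Computational Limits

Theorems 2 and 3 use both the Markov property and the independence of disturbances from modes. We show that neither can be dropped, even against a much smaller benchmark. Let $\mathcal K_\kappa$ be the set of static gains with $\|K_i\|\le\kappa$ whose closed-loop matrices satisfy $\|L_{i_a}\cdots L_{i_1}\|\le\kappa(1-1/\kappa)^a$ for *every* mode sequence.

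**Assumption 3 (Learning parity with noise [19]).** Let $\beta\in\{0,1\}^m$ be a uniform secret. Consider samples $(a,\langle a,\beta\rangle+e\bmod2)$, where $a$ is uniform and $e$ is an independent Bernoulli$(1/4)$ bit. No randomized polynomial-time algorithm distinguishes them from uniformly labelled samples with inverse-polynomial advantage.

**Theorem 4 (Hardness).** Let Assumption 3 hold and fix $c>0$. The stage cost is $|x|^2+|u|^2$, the matrices $G_i$ are known, $\|G_i\|\le\kappa$, and $0\in\mathcal K_\kappa$. In each setting below, no randomized controller running in time $\mathrm{poly}(s,\kappa,T)$ guarantees
$$J-\inf_{K\in\mathcal K_\kappa}J(K)\le\mathrm{poly}(s,\kappa)\,T^{1-c}.$$

(a) $n=2$, $p=1$, the modes are i.i.d. uniform, and $w_t$ is an arbitrary function of $\omega(0),\dots,\omega(t)$ with $|w_t|\le1$.

(b) $n=3$, $p=1$, the $w_t$ are i.i.d. $\mathcal N(0,I)$, and the mode sequence is arbitrary but fixed in advance.

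Nothing is assumed about the form of the controller. With $p=s$ inputs, part (b) also holds against a single mode-independent gain.

Part (a) has no LTI counterpart. The algorithms of [5, 7] are deterministic and their guarantees hold pathwise, so it makes no difference there whether the disturbance is adaptive.

**Proposition 2 (Unlimited computation).** Suppose the $G_i$ are known, $\|G_i\|\le\kappa$, and $\mathcal K_\kappa\neq\emptyset$. There is a deterministic controller whose regret against $\mathcal K_\kappa$, on every sequence of modes, disturbances and costs, is at most $\mathrm{poly}(n,p,s,\kappa)\,W^4\sqrt{T\log T}$, where $W=1+\max_t|w_t|$.

Both statements are proved in Appendix E.

## 7 Conclusions and Discussion

The two extensions proposed in [1] behave differently. Arbitrary disturbances leave the $\sqrt T$ rate attainable in polynomial time under mean-square stability. Arbitrary switching makes that rate computationally unattainable, subject to Assumption 3.

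Our positive results concern expected quadratic costs. Theorem 2 needs Assumption 2, which is unnecessary for Gaussian noise [1] and for one mode [9]. We do not know whether it can be removed. General convex costs, and changing costs with unknown dynamics, also remain open.

## A Preliminaries

Let $\mathcal F_t$ be generated by the modes and the controller's randomness up to time $t$.

**Lemma 1.** Let $L_{1:s}$ be $\kappa$-stable and put $\varrho=\sqrt{1-1/\kappa}$. Suppose $e_{t+1}=L_{\omega(t)}e_t+d_t$ for $t\ge t_0$, where $e_{t_0}$ is $\mathcal F_{t_0}$-measurable and $d_t$ is $\mathcal F_{t+1}$-measurable. Then
$$\|e_t\|_{L^2}\le\sqrt\kappa\Big(\varrho^{t-t_0}\|e_{t_0}\|_{L^2}+\sum_{k=t_0}^{t-1}\varrho^{t-1-k}\|d_k\|_{L^2}\Big).$$

*Proof.* Unroll the recursion, condition the term containing $d_k$ on $\mathcal F_{k+1}$, and apply the triangle inequality. ∎

We use the following standard fact [2, Chapter 4 and Corollary A.21]. If the MJS is mean-square stabilizable and $Q_i\succeq I$, then (2) has a unique positive definite solution. Moreover, $x^\top P_ix$ is the optimal noise-free infinite-horizon cost from state $x$ and mode $i$. Cross terms in $Q_i$ are removed by a change of input.

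We have $P_i,S_i\succeq I$. Taking $u=K_ix$ in (2) gives
$$L_i^\top\bar P_iL_i\preceq P_i-I\preceq(1-1/b)P_i,\qquad b=\max_i\|P_i\|.\tag{4}$$
Hence $L_{1:s}$ is $nb$-stable. Under Assumption 1, comparison with $K^0$ gives $b\le C_0$.

Value iteration started above $P$ stays above $P$, and its error obeys $\Delta_i^+\preceq L_i^\top\bar\Delta_iL_i$. By (4), it converges at rate $1-1/b$.

**Lemma 2.** For a bounded deterministic sequence $w$, put $b_t(i)=\sum_{a\ge0}E_a(i)w_{t+a}$ and $V_t(x,i)=x^\top P_ix+2x^\top L_i^\top b_t(i)$. Then
$$h^\top Q_ih+\sum_j\mathbf T_{ij}V_{t+1}(G_ih+w_t,j)=V_t(x,i)+|u-K_ix-q_t(i)|_{S_i}^2+c_t(i),\tag{5}$$
where $c_t(i)$ does not depend on $h$.

*Proof.* Let $\mathcal M$ be the linear map $E_a\mapsto E_{a+1}$ in (3). Then
$$(\mathcal M^aE)(i)=\mathbb E\big[L_{\omega(1)}^\top\cdots L_{\omega(a)}^\top E(\omega(a))\mid\omega(0)=i\big].$$
By (4), $\mathcal M^a$ decays geometrically. So the series converges, and
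$$b_t(i)=\bar P_iw_t+\sum_j\mathbf T_{ij}L_j^\top b_{t+1}(j).$$
Up to a term free of $h$, the left side of (5) is therefore the left side of (2) plus $2(G_ih)^\top b_t(i)$. Write $G_ih=L_ix+B_i(u-K_ix)$ and complete the square. ∎

The next lemma is a variant of the perturbation bounds in [3].

**Lemma 3.** If the estimate is $\epsilon$-accurate with $\epsilon\le1/C_0$, then its Riccati equations are solvable and the matrices $A_i+B_i\hat K_i$ are $C_0$-stable. Moreover, $\|D_a(i)\|,\|\hat D_a(i)\|\le C_0\rho^a$ and
$$\|\hat K_i-K_i\|+\|\hat S_i-S_i\|+\sum_a\|\hat D_a(i)-D_a(i)\|\le C_0\epsilon .$$

*Proof.* Let $M_i=\binom I{K_i}^{\!\top}Q_i\binom I{K_i}\succeq I+K_i^\top K_i$, so that $L_i^\top\bar P_iL_i=P_i-M_i$. Keep $P$ and $K$ fixed and replace the model by the estimate. The left side changes by at most $\eta I$, where $\eta=C_0\epsilon\le1/2$. It is thus at most $P_i-(1-\eta)M_i$.

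Summing along trajectories shows that $K$ stabilizes the estimated model with cost at most $P/(1-\eta)$. Hence $\hat P_i\preceq P_i/(1-\eta)$, which also bounds $\hat K_i$.

Now exchange the two models. This gives $P_i\preceq\hat P_i/(1-C_0\epsilon)$ and the claimed stability. Therefore $\|\hat P_i-P_i\|\le C_0\epsilon$. The bounds for $K$ and $S$ follow from (2) and $S_i,\hat S_i\succeq I$.

Finally, (4) for each model gives $\|\mathcal M^a\|,\|\hat{\mathcal M}^a\|\le C_0\rho^a$ in the norm $\max_i\|E(i)\|$. Telescoping gives $\|\hat{\mathcal M}^a-\mathcal M^a\|\le C_0\epsilon a\rho^{a-1}$, and the bounds for $D$ follow. ∎

Appendix C uses only the conclusions of Lemma 3. It therefore suffices to solve the estimated Riccati equations to inverse-polynomial accuracy.

## B Proof of Theorem 1

We may assume $N\ge2\ell$. During identification,
$$h_t=h_t^w+\sum_{a=0}^t\Gamma_a[t]z_{t-a},$$
where $h_t^w$ depends only on the modes. Assumption 1 gives $\mathbb E|h_t^w|^2\le C_0$ and $\sum_a\mathbb E\|\Gamma_a\|_F^2\le C_0$.

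**The matrix $\Sigma_i$.** Given the modes, each entry of $(N-\ell)\Sigma_i$ is a polynomial of degree two in independent signs. Its constant term is the corresponding entry of $\sum_tg_t$, where
$$g_t=\mathbf 1_{\{\omega(t)=i\}}\big[\Gamma_0[t]\cdots\Gamma_\ell[t]\big].$$
Each linear monomial arises from at most one term, and each nonconstant quadratic monomial from at most two. The conditional variance is thus at most $\sum_t\big(|h_t^w|^2+2\sum_a\|\Gamma_a[t]\|_F^2\big)$, whose expectation is at most $C_0N$.

The sequence $g_t$ is stationary, has mean $\bar\Gamma_i$, and depends only on $\omega(t-\ell),\dots,\omega(t)$. Its second moment given $\omega(t-\ell)$ is at most $C_0/\pi_{\min}$. By the Markov property, its covariances at lag $r>\ell$ are at most $C\,2^{-\lfloor(r-\ell)/t_{\rm MC}\rfloor}$. Hence $\mathbb E\|\Sigma_i-\bar\Gamma_i\|_F^2\le C/N$.

The same covariance bound applies to the visit frequencies. By Chebyshev's inequality, with probability at least $1-C/N$, every $\Sigma_i$ has full row rank with $\|\Sigma_i^\dagger\|\le2/\mu$, and every mode is visited at least $\pi_{\min}N/2$ times.

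**The errors.** On this event,
$$\hat G_i-G_i=\Big(\frac1{N-\ell}\sum_t\mathbf 1_{\{\omega(t)=i\}}w_t\zeta_t^\top\Big)\Sigma_i^\dagger .$$
Given the modes, each entry in parentheses is an average of independent signs with coefficients in $[-1,1]$. Hoeffding's inequality bounds all of them by $C\sqrt{\log N/N}$ with probability at least $1-1/N$.

The successors of the visits to mode $i$ are independent draws from row $i$ of $\mathbf T$. Hoeffding's inequality, with a union bound over the number of visits, gives the same accuracy for $\hat{\mathbf T}$. ∎

## C Regret Analysis for Unknown Dynamics

We use the Vovk–Azoury–Warmuth bound [20, Theorem 11.8]. For arbitrary vectors $\phi_t$ and scalars $|\tilde y_t|\le B$, put $\Lambda_t=I+\sum_{k\le t}\phi_k\phi_k^\top$ and $\tilde v_t=\phi_t^\top\Lambda_t^{-1}\sum_{k<t}\tilde y_k\phi_k$. Then, for every $\theta$ and $r$,
$$\sum_{t\le r}\big[(\tilde v_t-\tilde y_t)^2-(\theta^\top\phi_t-\tilde y_t)^2\big]\le|\theta|^2+B^2\log\det\Lambda_r.\tag{6}$$

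### C.1 Proof of Proposition 1

We suppress the index $\omega(t)$. We set $\hat w_t=0$ for $t\ge T$, which affects only labels that are never used. Summing (5) shows that every causal controller of finite cost satisfies
$$J+\mathbb E\,x_T^\top Px_T=J^\circ+\sum_{t<T}\mathbb E|u_t-Kx_t-q_t|_S^2,\tag{7}$$
where $J^\circ$ is the same for all controllers.

**Step 1: averaging the benchmark.** Fix $\pi\in\Pi_\kappa$. Define
$$F_a(i)=\mathbb E[U_a-K_iX_a\mid\omega(0)=i],\qquad m_t=\sum_{a=1}^HF_a(\omega(t))w_{t-a}.$$
Then $\|F_a(i)\|\le C\rho^a$. The chain is stationary and $w$ is deterministic. Hence the conditional mean of $u_t^\pi-Kx_t^\pi$ given $\omega(t)$ is $m_t$, up to a tail of size $C/T$.

Both $q_t$ and $S$ are functions of $\omega(t)$. Conditional Jensen's inequality and (7) therefore give
$$J(\pi)\ge J^\circ+\sum_{t<T}\mathbb E|m_t-q_t|_S^2-C.\tag{8}$$

**Step 2: reduction to regression.** For the algorithm, $|v_t|\le Y\le C_0$. Lemmas 1 and 3 give $\mathbb E|h_t|^2\le C_0$ for all $t<T$. So the times $t<N$ contribute at most $C_0N$ to the sum in (7).

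For $t\ge N$, using the algorithm's own state, put
$$v_t^\circ=(K-\hat K)x_t+m_t,\qquad y_t^\circ=(K-\hat K)x_t+q_t,\qquad\delta_t=v_t-v_t^\circ .$$
The difference between the summands of (7) and (8) is
$$\Delta_t=|v_t-y_t^\circ|_S^2-|v_t^\circ-y_t^\circ|_S^2=2\delta_t^\top S(v_t-y_t^\circ)-|\delta_t|_S^2.\tag{9}$$
For $1\le a\le H$, the true disturbance $w_{t-a}=x_{t-a+1}-G_{\omega(t-a)}h_{t-a}$ is a fixed linear function of $\phi_t$. Hence $v_t^\circ=Z_{\omega(t)}\phi_t$, where the matrices $Z_i$ do not depend on $t$ and $\|Z_i\|_F\le C$.

**Step 3: the regression bound.** Let $\tilde y_t=2y_t-v_t$. Since $|y_t|_{\hat S}\le Y$, we have $|\tilde y_t|_{\hat S}\le3Y$.

Clipping does not increase the distance to $\tilde y_t$. Indeed, if $\tilde v_t=\gamma v_t$ with $\gamma>1$, then $|v_t|_{\hat S}=Y$ and
$$|\tilde v_t-\tilde y_t|_{\hat S}^2-|v_t-\tilde y_t|_{\hat S}^2=|\tilde v_t-v_t|_{\hat S}^2+4(\gamma-1)v_t^\top\hat S(v_t-y_t)\ge0 .$$
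Define
$$R_t=|v_t-\tilde y_t|_{\hat S}^2-|v_t^\circ-\tilde y_t|_{\hat S}^2=4\delta_t^\top\hat S(v_t-y_t)-|\delta_t|_{\hat S}^2 .$$
Split the times into $sH$ classes by mode and by residue modulo $H$. Within each class, apply (6) to each coordinate of $\hat S^{1/2}\tilde y_t$. Since $\dim\phi_t\le CH$, we obtain pathwise
$$\sum_{t\ge N}R_t\le CH+CH^2\log\Big(1+\sum_t|\phi_t|^2\Big).$$
By Jensen's inequality and the moment bound in Step 2, the expectation of the right side is at most $C\log^3T$.

**Step 4: model errors.** Put $e_t=(S-\hat S)(v_t-y_t)+S(y_t-y_t^\circ)$, so that
$$S(v_t-y_t^\circ)=\hat S(v_t-y_t)+e_t .$$
By Lemma 3, $\hat S\preceq\frac32S$. Together with $S\succeq I$ and (9), this gives
$$\Delta_t\le\tfrac12R_t+2\delta_t^\top e_t-\tfrac14|\delta_t|^2\le\tfrac12R_t+4|e_t|^2 .$$
Projection is nonexpansive, so $|\hat w_t-w_t|\le\epsilon|h_t|$. Lemma 3 and the moment bound then give $\|y_t-q_t\|_{L^2}\le C_0(\epsilon+1/T)$ and $\|y_t^\circ-q_t\|_{L^2}\le C_0\epsilon$.

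Thus $\mathbb E|e_t|^2\le C_0(\epsilon^2+T^{-2})$, and $\sum_{t\ge N}\mathbb E\Delta_t\le C(\log^3T+\epsilon^2T)$. Subtracting (8) from (7) completes the proof. ∎

### C.2 Proof of Theorem 2

Let $\mathcal E$ be the event that the estimate has the accuracy $\epsilon=C\sqrt{\log N/N}$ of Theorem 1. For the analysis, consider the controller that follows Algorithm 2 but replaces the estimate by the true model outside $\mathcal E$. Let $J'$ be its cost. Proposition 1 applies to it.

Costs are nonnegative, so the conditional cost of Algorithm 2 given $\mathcal E$ is at most $J'/\mathbb P(\mathcal E)\le(1+C/N)J'$. Since $\inf_\pi J(\pi)\le C_0T$, the stated bound follows. ∎

## D Proof of Theorem 3

### D.1 Regret

Each $\Theta^t$ minimizes a strongly convex function over a closed convex subset of a Hilbert space. The subset is nonempty: the truncation $\Theta^\pi=[\Psi_1\cdots\Psi_H]$ of any $\pi\in\Pi_\kappa$ has $\|\Theta^\pi\|_*^2\le\kappa^2+1$. Truncation changes each $h_t^\pi$ by at most $1/T$ in $L^2$, so
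$$\sum_tf_t(\Theta^\pi)\le J(\pi)+C_0 .$$
By Assumption 1(b), each $\Theta^t$ is a fixed function of the mode history, chosen independently of the realized modes. Stationarity therefore gives
$$\mathbb E|\bar h_t|^2_{Q_t(\omega(t))}=f_t(\Theta^t).\tag{10}$$

**Stability of the iterates.** Take $\alpha=0$ in part (a). Put
$$\Lambda_t=\lambda I+\alpha\sum_{k<t}\xi_k\xi_k^\top,\qquad\gamma_t=|\xi_t|_{\Lambda_t^{-1}},\qquad\Xi=\sum_{t\le T}\gamma_t^2 .$$
Feasible responses satisfy $\|\Theta\xi_t\|_{L^2}\le C_0\sqrt H$. Hence, with $g=C_0\sqrt H$,
$$|f_t(\Theta)-f_t(\Theta')|\le g\,\|(\Theta-\Theta')\xi_t\|_{L^2}.$$
Let $\Delta=\Theta^{t+1}-\Theta^t$. Since $\Phi_{t+1}$ is a quadratic form, optimality of $\Theta^{t+1}$ and then of $\Theta^t$ gives
$$\Phi_{t+1}(\Delta)\le\Phi_{t+1}(\Theta^t)-\Phi_{t+1}(\Theta^{t+1})\le f_t(\Theta^t)-f_t(\Theta^{t+1})\le g\|\Delta\xi_t\|_{L^2}.$$
Also $\Phi_{t+1}(\Delta)\ge\mathbb E\operatorname{tr}(\Delta\Lambda_{t+1}\Delta^\top)$, so for every $\xi$,
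$$\|\Delta\xi\|_{L^2}\le\Phi_{t+1}(\Delta)^{1/2}|\xi|_{\Lambda_{t+1}^{-1}}.$$
Combining these, $\Phi_{t+1}(\Delta)^{1/2}\le g\gamma_t$. Consequently
$$f_t(\Theta^t)-f_t(\Theta^{t+1})\le g^2\gamma_t^2,\qquad\|\Delta\xi_{t+1}\|_{L^2}\le g\gamma_t\gamma_{t+1}.\tag{11}$$
Summing $f_t(\Theta^{t+1})\le\Phi_{t+1}(\Theta^{t+1})-\Phi_t(\Theta^t)$ gives $\sum_tf_t(\Theta^{t+1})\le\Phi_T(\Theta^\pi)$. Thus
$$\sum_tf_t(\Theta^t)\le J(\pi)+C_0(\lambda+H\Xi).\tag{12}$$

**Tracking.** Let $X^t$ be the state rows of $\Theta^t$. By (1), the error $e_t=x_t-\bar x_t$ satisfies $e_0=0$ and $e_{t+1}=L^0_{\omega(t)}e_t+d_t$, where
$$d_t=G_{\omega(t)}\bar h_t+w_t-\bar x_{t+1}=G_{\omega(t)}\Theta_H^t[t]\,w_{t-H}+(X^t-X^{t+1})[t+1]\,\xi_{t+1}.$$
The weight $T^2$ in $\|\cdot\|_*$ and (11) give $\|d_t\|_{L^2}\le C_0/T+g\gamma_t\gamma_{t+1}$. We also have $\|d_t\|_{L^2}\le C_0\sqrt H$. Lemma 1 yields
$$\sum_t\|h_t-\bar h_t\|_{L^2}\le C_0(1+g\Xi),\qquad\|h_t\|_{L^2}\le C_0\sqrt H .$$
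With (10), (12) and $\lambda\ge H$, this proves $\mathrm{Regret}(T)\le C_0(\lambda+H\Xi)$.

In part (a), $\Xi\le(T+1)H/\lambda$. In part (b), $\alpha\gamma_t^2\le1$, so
$$\alpha\Xi\le2\sum_{t\le T}\log(1+\alpha\gamma_t^2)=2\log\frac{\det\Lambda_{T+1}}{\det\Lambda_0}\le2nH\log(T+2).$$
Both regret bounds follow.

### D.2 Implementation

Fix $t$. For $\nu\ge0$, let $\Theta(\nu)$ minimize $\Phi_t(\Theta)+\nu\|\Theta\|_*^2$ over all of $\mathcal A$.

**A lifted MJS.** The elements of $\mathcal A$ are exactly the stationary square-integrable trajectories, adapted to the modes, of
$$X_1^+=I,\qquad X_{a+1}^+=A_iX_a+B_iU_a\quad(a<H).$$
This is an MJS with $n^2H$ states, $npH$ inputs, the original mode chain, and the constant disturbance $(I,0,\dots,0)$. It is stabilized by $U_a=K_i^0X_a$. The objective is the stationary mean of an explicit mode-dependent quadratic stage cost whose matrices are at least $I$.

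Apply Lemma 2 to this system, and denote its Riccati quantities by bold letters. The disturbance is constant, so $V_t,q_t,c_t$ do not depend on time. Taking stationary expectations in (5) shows that the objective is
$$\text{constant}+\mathbb E\big|U-\mathbf K_{\omega(0)}X-\mathbf q(\omega(0))\big|^2_{\mathbf S_{\omega(0)}} .$$
Hence $\Theta(\nu)$ is the stationary trajectory of the feedback $U=\mathbf K_iX+\mathbf q(i)$. This trajectory exists and is unique by (4).

**The multiplier.** Adding the optimality conditions for two multipliers gives
$$2\lambda\|\Theta(\nu)-\Theta(\nu')\|_*^2\le(\nu-\nu')\big(\|\Theta(\nu')\|_*^2-\|\Theta(\nu)\|_*^2\big).\tag{13}$$
So $\|\Theta(\nu)\|_*$ is nonincreasing and continuous. Therefore $\Theta^t=\Theta(\nu^*)$, where $\nu^*$ is the least multiplier at which the norm constraint holds. Comparison with the truncated response $\Theta^{K^0}$ of $K^0$ gives $\nu^*\le\Phi_t(\Theta^{K^0})$, which is polynomially bounded.

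The norm $\|\Theta(\nu)\|_*$ is computed from the linear equations for the stationary first and second moments. Run bisection on $\nu$, and stop when the interval is short or the squared norm is close to $\kappa^2+2$. In either case (13) shows that $\Theta(\nu)$ is close to $\Theta^t$.

**Accuracy.** The lifted stage cost is polynomially bounded, and so is the cost of the feedback $U_a=K_i^0X_a$. Thus the number $b$ in (4) is polynomial for the lifted system. Value iteration reaches any inverse-polynomial accuracy in polynomially many steps. By (4), sufficiently accurate gains remain stable with a polynomial parameter, and Lemma 1 bounds the resulting trajectory error.

To evaluate $\Theta^t[t]$, sample once a polynomially long past $\omega(-1),\omega(-2),\dots$ from the time-reversed chain, given $\omega(0)$. Joined to the observed modes, it has the stationary law. Run the lifted closed loop from zero along this sequence up to time $t$. By (4), the effect of the initial condition is geometrically small.

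We thus obtain $\bar h_t$ with $L^2$ error at most $1/T$. This adds at most $C_0/T$ to each $\|d_t\|_{L^2}$ and at most $C_0\sqrt H$ to the regret. ∎

## E Proofs of the Results on Computational Limits

### E.1 From Parity Samples to Mode Sequences

Let $m\ge2$, $k=\lceil m\ln(2m)\rceil$ and $\theta=1-1/k$. Then $1/4\le\theta^k\le1/2$. A *symbol* is a pair $(j,b)\in[m]\times\{0,1\}$. Put $\sigma(j,b)=(-1)^{b\beta_j}$.

We turn one sample with vector $a$ into a *block*, consisting of $k$ symbols and a sign $y$. Draw $j_1,\dots,j_k$ independently and uniformly.

- If every index in $[m]$ occurs, draw the bits uniformly subject to $\sum_{l:j_l=j}b_l=a_j\bmod2$ for all $j$. Let $y$ be $-1$ raised to the sample's label.
- Otherwise draw the bits and $y$ independently and uniformly.

The first case has probability at least $1/2$. Since $a$ is uniform, the symbols are i.i.d. uniform. Write $\chi$ for the product of $\sigma$ over the block. Parity samples give $\mathbb E[y\chi]\ge1/4$. Uniformly labelled samples give a uniform $y$ independent of the symbols.

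**Lemma 4.** Suppose a polynomial-time procedure reads $M$ blocks and outputs a number $c_b$ before reading the sign $y_b$ of block $b$. Suppose that, on parity samples, $\mathbb Ec_b^2\le\mathrm{poly}(m)$ and $M^{-1}\sum_b\mathbb E[c_by_b]\ge1/\mathrm{poly}(m)$. Then Assumption 3 fails.

*Proof.* Clip $c_b$ to $[-B,B]$. This changes $\mathbb E[c_by_b]$ by at most $\mathbb Ec_b^2/B$, so a polynomial $B$ preserves half the correlation. Choose $b$ uniformly and accept with probability $(1+c_by_b/B)/2$. The acceptance probability is $1/2$ on uniform labels and at least $1/2+1/\mathrm{poly}(m)$ on parity samples. ∎

In both reductions below, $s$ and $\kappa$ are polynomial in $m$, and $T=O(kM)$. The assumed regret bound therefore makes the regret per block smaller than any prescribed inverse polynomial, once $M$ is a large enough polynomial. Simulating the plant requires the blocks but not $\beta$. Gaussian observations can be generated to the precision read by the controller with negligible statistical error.

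### E.2 Proof of Theorem 4(a)

The modes are the symbols. Take $A_i=0$, $B_i=(1,1)^\top$, $T=M(k+1)+1$ and $\varepsilon=1/(384k)$.

A block occupies times $\tau,\dots,\tau+k$. The mode at time $\tau$ is uniform, and the next $k$ modes are the block's symbols. With a fresh uniform sign $\eta$, set
$$w_\tau=(\varepsilon\eta,0),\qquad w_{\tau+k}=(0,-\eta y),$$
and let the other disturbances vanish. On parity samples, $w_t$ is a function of the modes up to time $t$ and of randomness independent of the modes. The assumed guarantee applies after conditioning on that randomness.

Let $J_0=\sum_t|w_t|^2$. Since $\eta$ is independent of $u_\tau$, every controller of finite cost satisfies
$$J-J_0=3\sum_{t<T-1}\mathbb Eu_t^2+\mathbb Eu_{T-1}^2-2\sum_{\text{blocks}}\mathbb E[\eta yu_{\tau+k}].\tag{14}$$

**The benchmark.** Consider $u_t=\theta\sigma(\omega(t))x_t^{(1)}$. Its closed-loop products of length $a$ have norm at most $\sqrt2\,\theta^a$, so it belongs to $\mathcal K_k$. It has $|u_t|\le2\varepsilon$ and $u_{\tau+k}=\theta^k\chi\,(u_\tau+\varepsilon\eta)$. Hence $\mathbb E[\eta yu_{\tau+k}]\ge\varepsilon/16$. By (14) and $T\le2kM$,
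$$J(K)-J_0\le24k\varepsilon^2M-\varepsilon M/8=-\varepsilon M/16 .$$

**The controller.** If its regret is at most $\varepsilon M/32$, then $J-J_0\le-\varepsilon M/32$. Let $c$ be $\eta$ times the clipping of $u_{\tau+k}$ to $[-1,1]$. Clipping does not increase $3u^2-2\eta yu$, so (14) gives
$$J-J_0\ge-2\sum_b\mathbb E[c_by_b].$$
Thus $M^{-1}\sum_b\mathbb E[c_by_b]\ge\varepsilon/64$. The input $u_{\tau+k}$ is chosen before $y$ is used, so Lemma 4 applies. ∎

### E.3 Proof of Theorem 4(b)

Add four modes to the symbols: *start*, *finish*, and *test* $y$ for $y=\pm1$. In every mode,
$$x^{(1)}_{t+1}=\theta x_t^{(1)}+w_t^{(1)},\qquad x_{t+1}^{(2)}=u_t+w_t^{(2)}.$$
In mode *test* $y$,
$$x_{t+1}^{(3)}=R\,(x_t^{(1)}-yx_t^{(2)})+w_t^{(3)},$$
and in all other modes $x_{t+1}^{(3)}=w_t^{(3)}$. Put $\varepsilon=1/(512k)$, and let $R$ be the least positive integer with $R^2\varepsilon/256\ge16k^2+2$.

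Let $T=M(k+3)+2$. The modes at times $0$ and $T-1$ are *test* $1$, and the blocks fill the times between. A block beginning at $\tau$ consists of *start*, its $k$ symbols, *finish* at time $f=\tau+k+1$, and *test* $y$. The mode sequence is independent of the noise, so the assumed guarantee applies after conditioning on it.

Let $J_0$ be the cost of the zero input. Every controller of finite cost satisfies
$$J-J_0=2\sum_{t<T-1}\mathbb Eu_t^2+\mathbb Eu_{T-1}^2+R^2\sum_{\text{blocks}}\mathbb E\big[u_f^2-2\theta yx_f^{(1)}u_f\big].\tag{15}$$
For $t\ge1$, the coordinate $x_t^{(1)}$ is a centred Gaussian with variance in $[1,k]$.

**The benchmark.** Apply $u=x^{(1)}$ in *start*, $u=\theta\sigma(i)x^{(2)}$ in symbol $i$, $u=\varepsilon x^{(2)}$ in *finish*, and $u=0$ in the test modes.

Without noise, and from a unit initial state, the three coordinates after any $a\ge1$ modes are at most $\theta^a$, $\theta^{a-1}$ and $2R\theta^{a-2}$ in absolute value. The same holds for the zero gain. Both therefore lie in $\mathcal K_\kappa$ with $\kappa=O(R+k)$.

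With noise, induction gives $\mathbb E(x_t^{(2)})^2\le k+1$. Hence $\mathbb Eu_t^2\le2k$ and $\mathbb Eu_f^2\le2k\varepsilon^2=\varepsilon/256$. Moreover, $x_f^{(2)}$ equals $\theta^k\chi x_\tau^{(1)}$ plus terms linear in $w^{(2)}$. So
$$\mathbb E[\theta yx_f^{(1)}u_f]=\varepsilon\theta^{2k+2}\,\mathbb E(x_\tau^{(1)})^2\,\mathbb E[y\chi]\ge\varepsilon/256 .$$
By (15) and $T\le4kM$,
$$J(K)-J_0\le(16k^2-R^2\varepsilon/256)M\le-2M .$$

**The controller.** If its regret is at most $M$, then $J-J_0\le-M$. Let $c$ be $\theta x_f^{(1)}$ times the clipping of $u_f$ to $[-|x_f^{(1)}|,|x_f^{(1)}|]$. Then $\mathbb Ec^2\le3k^2$.

Clipping does not increase the bracket in (15), so $J-J_0\ge-2R^2\sum_b\mathbb E[c_by_b]$. Thus $M^{-1}\sum_b\mathbb E[c_by_b]\ge1/(2R^2)$. The test mode is revealed after $u_f$ is chosen, so Lemma 4 applies.

For the mode-independent variant, give each mode its own input channel, which acts only in that mode. The benchmark gains become the rows of one matrix. The idle channels add at most $2ks$ per step to its cost, which a polynomially larger $R$ absorbs. The lower bound for the controller is unchanged. ∎

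### E.4 Proof of Proposition 2

In this proof $C$ is polynomial in $n,p,s,\kappa$. Choose a $1/T$-net $\mathcal N\subset\mathcal K_\kappa$ with $\log|\mathcal N|\le C\log T$. The trajectories $h_t^K$ of gains in $\mathcal K_\kappa$ satisfy
$$|h_t^K|\le CW,\qquad|h_t^K-h_t^{K'}|\le CW\max_i\|K_i-K_i'\| .$$
Passing to the net therefore costs at most $CW^2$.

Run exponential weights on the stage costs of these trajectories, with step $\eta=\sqrt{\log T/T}$. For losses in $[0,B]$, its regret is at most $\eta^{-1}\log|\mathcal N|+\eta TB^2/8$ [20, Theorem 2.2]. Here $B=CW^2$. The weights satisfy $p_{t+1}(K)\ge(1-\eta B)p_t(K)$, so $\|p_{t+1}-p_t\|_1\le2\eta B$.

Track $\bar h_t=\sum_Kp_t(K)h_t^K$ as in step 3 of Algorithm 3, using any $K^0\in\mathcal K_\kappa$. By convexity, the stage cost of $\bar h_t$ is at most the weighted stage cost. The tracking error is driven by
$$d_t=\sum_K\big(p_t(K)-p_{t+1}(K)\big)x_{t+1}^K,\qquad|d_t|\le C\min\{W,\eta W^3\}.$$
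Since $K^0$ is stable along every mode sequence, tracking adds at most $C\eta W^4$ per step. Summing these contributions proves the proposition. ∎
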